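# Adaptive control of discrete time Markov processes: a short proof by conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of a theorem of Duncan, Pasik-Duncan and Stettner on the control of a Markov process with an unknown parameter in a compact set. The assumptions are theirs: a joint Feller property, a Lyapunov condition, unique invariant measures that are continuous in the parameter, and a finite family of continuous, almost optimal controls with a common recurrent compact set. Testing each control for a long time and then keeping the cheapest one is almost optimal outside an event of exponentially small probability. The underlying uniform estimate is proved by conditioning on the deviation and applying Jensen's inequality. No large deviation theorem is used.

## 0. Introduction

Let $(x_n)$ be a controlled Markov process on a locally compact metric space $E$, with transition operator $P^{\alpha^0,v_n}(x_n,\cdot)$. The unknown parameter $\alpha^0$ lies in a compact metric space $\mathbb A$. The control $v_n$ is a measurable function of $x_0,\dots,x_n$ with values in a compact metric space $U$. Given a bounded continuous cost $c:E\times U\to\mathbb R_+$, the aim is to minimize

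$$J^{\alpha^0}((v_n))=\limsup_{n\to\infty}\frac1n\sum_{j=0}^{n-1}c(x_j,v_j).\tag{1}$$

The main theorem of Duncan, Pasik-Duncan and Stettner [6, Theorem 7] says that, under (A1)–(A4) below, one can commit to a single control after a finite testing period and be almost optimal with probability close to 1. Its difficult part is an exponential estimate for time averages, uniform in the parameter [6, Theorem 3]. That estimate is obtained there by adapting the theory of Donsker and Varadhan [4, 5]. The steps are an upper bound for compact sets of measures, exponential tightness, an upper bound for closed sets, compactness of the level sets of the rate functional, positivity of its infimum, and a covering of $\mathbb A$.

Here these steps are replaced by one inequality, used twice. Suppose that a deviation is not exponentially unlikely, and take the mean of the empirical measure conditioned on it. Applied to the Lyapunov function, the inequality shows that these means are tight. Applied to functions close to a constant, it shows that their limit is invariant, which contradicts the deviation. The argument gives no numerical value for the exponent.

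The ingredients have a history. The exponential martingale and the variation around a constant function belong to the work of Donsker and Varadhan [4, 5]. Passing to the conditional mean of the empirical measure is Csiszár's device for independent variables [3], and Schroeder [8] studied such conditioning for Markov processes on compact spaces. Proving tightness and identifying the limit under a changed law is in the spirit of Krylov–Bogolyubov and of Dupuis and Ellis [7]. For compact $E$, the estimate can also be deduced from Benoist and Quint [1, Proposition 3.1], who use Azuma's inequality, by adjoining the parameter to the state. Cerf [2] uses the minimax theorem to bound the probability of a convex set of measures supported in a compact set, with an infimum over starting points. The contribution of this note is a direct argument that handles the noncompact state space and the parameter together.

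Section 1 proves the uniform estimate and Section 2 the control theorem. These two sections form the complete proof. Section 3 shows by an example how the constants can depend on $\alpha^0$. Section 4, which is not needed for the control theorem, recovers the large deviation upper bounds of [6] for empirical measures.

The following notation is used:

- $\mathcal C(E)$ is the space of bounded continuous functions, with the supremum norm;
- $\mathcal P(E)$ is the space of probability measures, with the weak topology;
- $\mu(f)=\int f\,d\mu$, and $S_n=n^{-1}\sum_{j=0}^{n-1}\delta_{x_j}$ is the empirical measure.

The space $E$ is taken to be separable. This is automatic under (B2) or (A2) below, since then $E=\bigcup_{m\in\mathbb N} K_m$.

## 1. Uniform deviations of time averages

In this section there is no control. The process has transition operator $P^\alpha$, and $P_x^\alpha$, $E_x^\alpha$ refer to the process started at $x$. The assumptions are as follows.

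**(B1)** For each $f\in\mathcal C(E)$, the function $(\alpha,x)\mapsto P^\alpha f(x)$ is continuous.

**(B2)** There is a continuous function $(\alpha,x)\mapsto\psi_\alpha(x)\ge1$ such that $\sup_\alpha P^\alpha\psi_\alpha$ is bounded on compact sets. For each $m\geq1$ there is a compact set $K_m$ outside which $\psi_\alpha\ge mP^\alpha\psi_\alpha$ for all $\alpha$.

**(B3)** Each $P^\alpha$ has a unique invariant probability measure $\pi_\alpha$, and $\alpha\mapsto\pi_\alpha$ is weakly continuous.

These are implied by the conditions with the same names in [6].

**LEMMA 1.** *Let $f\ge1$ be a Borel function such that $P^\alpha f$ is finite and $\ell=\log(f/P^\alpha f)$ is bounded below. Let $\Gamma$ be an event with $P_x^\alpha(\Gamma)>0$, and define $\mu\in\mathcal P(E)$ by $\mu(B)=E_x^\alpha\{S_n(B)\mid\Gamma\}$. Then*

$$\mu(\ell)\le\frac1n\log\frac{f(x)}{P_x^\alpha(\Gamma)}.\tag{2}$$

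*Proof.* Since $P^\alpha f(x_{n-1})\ge1$,

$$e^{nS_n(\ell)}=\prod_{j=0}^{n-1}\frac{f(x_j)}{P^\alpha f(x_j)}\le f(x_0)\prod_{j=1}^{n-1}\frac{f(x_j)}{P^\alpha f(x_{j-1})}.$$

Each factor of the last product has conditional mean 1 given the preceding states. Jensen's inequality for $P_x^\alpha(\,\cdot\mid\Gamma)$ therefore gives

$$P_x^\alpha(\Gamma)\,e^{n\mu(\ell)}\le E_x^\alpha\{\chi_\Gamma\, e^{nS_n(\ell)}\}\le f(x).\qquad∎$$

**THEOREM 1.** *Assume* (B1)–(B3). *For every $g\in\mathcal C(E)$, $\delta>0$ and compact $W\subset E$, there are $p>0$ and $N$ such that*

$$\sup_{\alpha\in\mathbb A}\sup_{x\in W}P_x^\alpha\{|S_n(g)-\pi_\alpha(g)|\ge\delta\}\le e^{-np}\qquad(n\ge N).\tag{3}$$

*Proof.* It suffices to treat upward deviations. Indeed, $g$ can be replaced by $-g$, and a factor 2 is absorbed by decreasing $p$ and increasing $N$.

Suppose that the upward estimate fails. Then there are $n_k\to\infty$, $\alpha_k\in\mathbb A$ and $y_k\in W$ such that the events

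$$\Gamma_k=\{S_{n_k}(g)\ge\pi_{\alpha_k}(g)+\delta\}$$

have probabilities $P_{y_k}^{\alpha_k}(\Gamma_k)=e^{-n_k\eta_k}$ with $\eta_k\to0$. We may assume that $\alpha_k\to\alpha$. The measures $\mu_k=E_{y_k}^{\alpha_k}\{S_{n_k}\mid\Gamma_k\}$ satisfy

$$\mu_k(g)\ge\pi_{\alpha_k}(g)+\delta.\tag{4}$$

STEP I: *The sequence $(\mu_k)$ is tight.* Choose $b\ge1$ such that $P^\beta\psi_\beta\le b$ on $K_1$ and $\psi_\beta\le b$ on $W$, for all $\beta\in\mathbb A$. The ratio $\psi_\beta/P^\beta\psi_\beta$ is at least $1/b$ everywhere, and at least $m$ outside $K_m$. Lemma 1 with $f=\psi_{\alpha_k}$ thus gives

$$\mu_k(K_m^c)\log m-\log b\le\eta_k+n_k^{-1}\log b.\tag{5}$$

Hence $\sup_k\mu_k(K_m^c)\to0$ as $m\to\infty$. By Prokhorov's theorem we may assume that $\mu_k$ converges weakly to some $\mu\in\mathcal P(E)$.

STEP II: *The limit is invariant.* Let $h\in\mathcal C(E)$, $\|h\|\le1$ and $|t|\le1$. Lemma 1 with $f=2+th$ gives

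$$\mu_k\Big(\log\frac{2+th}{2+tP^{\alpha_k}h}\Big)\le\eta_k+n_k^{-1}\log3.$$

The integrands are uniformly bounded and continuous, and by (B1) they converge uniformly on compact sets. By tightness we can pass to the limit:

$$\varphi(t):=\mu\Big(\log\frac{2+th}{2+tP^{\alpha}h}\Big)\le0=\varphi(0).$$

So $0=\varphi'(0)=\frac12\mu(h-P^\alpha h)$. As $h$ is arbitrary, $\mu$ is invariant for $P^\alpha$, and (B3) gives $\mu=\pi_\alpha$.

Letting $k\to\infty$ in (4) now yields $\pi_\alpha(g)\ge\pi_\alpha(g)+\delta$, a contradiction. ∎

## 2. Adaptive control based on observed costs

We return to the controlled process and fix an arbitrary initial state. Let $\overline J^\alpha$ be the functional (1) with the sum replaced by its expectation under the parameter $\alpha$. Let $\lambda_\alpha$ be the infimum of $\overline J^\alpha$ over all strategies. The assumptions of [6] are used in the following form.

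**(A1)** For each $f\in\mathcal C(E)$, the function $(\alpha,v,x)\mapsto P^{\alpha,v}f(x)$ is continuous.

**(A2)** There is a continuous function $(\alpha,x)\mapsto\psi_\alpha(x)\ge1$ such that $\sup_{\alpha,v}P^{\alpha,v}\psi_\alpha$ is bounded on compact sets. For each $m\ge1$ there is a compact set $K_m$ outside which $\psi_\alpha\ge mP^{\alpha,v}\psi_\alpha$ for all $\alpha$ and $v$.

**(A3)** For each continuous $u:E\to U$, the operator $P^{\alpha,u(x)}(x,\cdot)$ has a unique invariant probability measure $\pi_\alpha^u$, which is weakly continuous in $\alpha$.

**(A4)** The optimal value of $J^\alpha$ is almost surely $\lambda_\alpha$. For each $\varepsilon>0$ there is a finite family $\mathcal U(\varepsilon)=\{u_1,\dots,u_r\}$ of continuous control functions such that

$$\min_q\overline J^\alpha((u_q(x_n)))\le\lambda_\alpha+\varepsilon\qquad(\alpha\in\mathbb A).$$

There is also a compact set $W$ that is positive recurrent under each $u_q$.

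Recurrence is used only to ensure that, under each $u_q$, the process reaches $W$ almost surely from every state. Write

$$g_q(x)=c(x,u_q(x)),\qquad\lambda_\alpha^q=\pi_\alpha^{u_q}(g_q).$$

The adaptive strategy $(\widehat v_j)$ depends on a test length $n$. Put

$$T_0=\inf\{j\ge0:x_j\in W\},\qquad T_q=\inf\{j\ge T_{q-1}+n:x_j\in W\}\quad(1\le q\le r).$$

Apply $u_1$ before time $T_1$, and $u_q$ at the times $T_{q-1}\le j<T_q$. Record the averages

$$Z_q=\frac1n\sum_{j=T_{q-1}}^{T_{q-1}+n-1}g_q(x_j).$$

Let $\kappa$ be the first index that minimizes $Z_q$, and apply $u_\kappa$ from time $T_r$ on. All the times $T_q$ are almost surely finite. Below, $P$ denotes the law of the process under this strategy and the parameter $\alpha^0$.

**THEOREM 2.** *Assume* (A1)–(A4). *Fix $\varepsilon>0$, a family $\mathcal U(\varepsilon)$ and its set $W$.*

(a) *For every $\delta>0$ there are $p>0$ and $N$, independent of $\alpha^0$, such that for $n\ge N$,*

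$$\max_{q}\sup_{\alpha\in\mathbb A}\sup_{x\in W}P_x^{\alpha,u_q}\{|S_n(g_q)-\lambda_\alpha^q|\ge\delta\}\le e^{-np}\tag{6}$$

*and*

$$P\{J^{\alpha^0}((\widehat v_j))\le\lambda_{\alpha^0}+\varepsilon+2\delta\}\ge(1-e^{-np})^r.\tag{7}$$

(b) *There are $p>0$ and $N$, which may depend on $\alpha^0$, such that for $n\ge N$ the estimate* (6) *holds with $\delta=\varepsilon$ and*

$$P\{J^{\alpha^0}((\widehat v_j))\le\lambda_{\alpha^0}+\varepsilon\}\ge(1-e^{-np})^r.\tag{8}$$

(c) *If the family is chosen to be $\mathcal U(\varepsilon/2)$, the constants in* (b) *can be taken independent of $\alpha^0$.*

*Proof.* For each $q$, the operators $P^{\alpha,u_q(x)}(x,\cdot)$ satisfy (B1)–(B3). Applying Theorem 1 to each of the $r$ controls gives (6).

Theorem 1 also applies when the compact set is a single point. By the Borel–Cantelli lemma, $S_n(g_q)\to\lambda_\alpha^q$ almost surely under $u_q$, from every starting point. Bounded convergence gives $\overline J^\alpha((u_q(x_n)))=\lambda_\alpha^q$. By (A4), and by the strong Markov property at $T_r$,

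$$\min_q\lambda_{\alpha^0}^q\le\lambda_{\alpha^0}+\varepsilon,\qquad J^{\alpha^0}((\widehat v_j))=\lambda_{\alpha^0}^{\kappa}\quad\text{almost surely.}\tag{9}$$

The event $G_q=\{|Z_q-\lambda_{\alpha^0}^q|<\delta\}$ is determined by time $T_q$. Since $x_{T_{q-1}}\in W$, its conditional probability given the history up to $T_{q-1}$ is at least $1-e^{-np}$, by (6). Hence $G=G_1\cap\dots\cap G_r$ has probability at least $(1-e^{-np})^r$. On $G$,

$$\lambda_{\alpha^0}^\kappa<Z_\kappa+\delta=\min_qZ_q+\delta<\min_q\lambda_{\alpha^0}^q+2\delta.\tag{10}$$

Together with (9), this proves (a).

For (b), choose $\delta\le\varepsilon$ so that $2\delta$ is smaller than every nonzero difference $|\lambda_{\alpha^0}^q-\lambda_{\alpha^0}^{q'}|$. Then (10) forces $\lambda_{\alpha^0}^\kappa=\min_q\lambda_{\alpha^0}^q$ on $G$, and (8) follows from (9).

For (c), apply (a) to $\mathcal U(\varepsilon/2)$ with $\delta=\varepsilon/4$. ∎

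REMARK 1. Part (b) is Theorem 7 of [6] as stated there, for the given parameter $\alpha^0$. The proof printed in [6] ends with the tolerance $3\varepsilon$, uniformly in the parameter. That conclusion is part (a) with $\delta=\varepsilon$.

## 3. Example

For an arbitrary family $\mathcal U(\varepsilon)$, the constants in (8) cannot be made independent of $\alpha^0$. Let $E=W=\{0,1\}$, $U=\{0,1,2\}$, $\mathbb A=[0,1/4]$, $c(x,v)=x$ and $x_0=1$. Under the controls $v=0,1,2$, let the next state equal 1 with probability $1/4$, $1/2$, $1/2+\alpha$, respectively.

Conditions (A1)–(A4) hold, with $\lambda_\alpha=1/4$. For $\varepsilon=1/4$, the constant controls $u_1\equiv1$ and $u_2\equiv2$ form an admissible family $\mathcal U(\varepsilon)$. However, $u_2$ is not $\varepsilon$-optimal when $\alpha>0$.

When $\alpha=0$, the states $x_1,x_2,\dots$ are independent fair coin tosses. The control $u_2$ is selected exactly when

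$$\sum_{j=1}^{n-1}(1-x_j)+\sum_{j=n}^{2n-1}x_j\le n-1,$$

which has probability $1/2$. For every fixed $n$, the left side of (8) therefore tends to $1/2$ as $\alpha^0\downarrow0$.

## 4. The upper bound for closed sets

Theorems 1 and 2 of [6] were bypassed above, but they also follow from Lemma 1. In the setting of Section 1, put

$$I^\alpha(\nu)=\sup\{\nu(\log(f/P^\alpha f)):f\in\mathcal C(E),\ f\ge1\}.$$

**PROPOSITION 1.** *Let $E$ be separable and assume* (B1). *Let $A_1\subset\mathbb A$ and $C\subset\mathcal P(E)$ be closed, and let $W\subset E$. Suppose either that $C$ is compact, or that* (B2) *holds and $W$ is compact. Then*

$$\limsup_{n\to\infty}\frac1n\log\sup_{\alpha\in A_1}\sup_{x\in W}P_x^\alpha\{S_n\in C\}\le-\inf_{\alpha\in A_1}\inf_{\nu\in C}I^\alpha(\nu).$$

*Proof.* Denote the left side by $-a$, and assume $a<\infty$. Choose $n_k\to\infty$, $y_k\in W$ and $\alpha_k\in A_1$ with $\alpha_k\to\alpha$, so that $\Gamma_k=\{S_{n_k}\in C\}$ has probability $e^{-n_k\eta_k}$ with $\eta_k\to a$. Let $\Lambda_k$ be the conditional law of $S_{n_k}$ given $\Gamma_k$, and let $\mu_k$ be its mean.

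There is a compact $D\subset C$ with $\Lambda_k(D)\ge1/2$ for all $k$. If $C$ is compact, take $D=C$. Otherwise note that (5) holds for these events too, so there are $m_i$ with $\sup_k\mu_k(K_{m_i}^c)\le4^{-i}$. By the theorem of Prokhorov and the inequality of Markov, we may take

$$D=\{\nu\in C:\nu(K_{m_i}^c)\le2^{-i}\text{ for all }i\ge2\}.$$

By compactness, some $\nu\in D$ satisfies $\limsup_k\Lambda_k(V)>0$ for each of its open neighbourhoods $V$. Let $f\in\mathcal C(E)$, $f\ge1$, and let $s<\nu(\log(f/P^\alpha f))$. As in Step II, this integral is jointly continuous in $(\alpha,\nu)$. Hence there is a $V$ such that $\nu'(\log(f/P^{\alpha_k}f))>s$ for all $\nu'\in V$ and all large $k$.

Apply Lemma 1 to $\Gamma_k\cap\{S_{n_k}\in V\}$, along a subsequence on which $\Lambda_k(V)$ stays away from zero. It gives

$$s\le\eta_k+n_k^{-1}\log(\|f\|/\Lambda_k(V))\longrightarrow a.$$

Thus $I^\alpha(\nu)\le a$, with $\alpha\in A_1$ and $\nu\in C$. ∎

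## References

[1] Y. Benoist and J.-F. Quint, *Central limit theorem for linear groups*, Ann. Probab. 44 (2016), 1308–1340.

[2] R. Cerf, *A martingale minimax exponential inequality for Markov chains*, arXiv:2211.04856 (2022).

[3] I. Csiszár, *Sanov property, generalized I-projection and a conditional limit theorem*, Ann. Probab. 12 (1984), 768–793.

[4] M. D. Donsker and S. R. S. Varadhan, *Asymptotic evaluation of certain Markov process expectations for large time, I*, Comm. Pure Appl. Math. 28 (1975), 1–47.

[5] M. D. Donsker and S. R. S. Varadhan, *Asymptotic evaluation of certain Markov process expectations for large time, III*, Comm. Pure Appl. Math. 29 (1976), 389–461.

[6] T. E. Duncan, B. Pasik-Duncan and Ł. Stettner, *Adaptive control of discrete time Markov processes by the large deviations method*, Appl. Math. (Warsaw) 27 (2000), 265–285.

[7] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, 1997.

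[8] C. Schroeder, *I-projection and conditional limit theorems for discrete parameter Markov processes*, Ann. Probab. 21 (1993), 721–758.
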